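\documentclass{article}

\usepackage{times}
\usepackage[utf8]{inputenc}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{booktabs}
\usepackage{enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newenvironment{proof}{\noindent{\it Proof.}\ }{\hfill$\Box$\medskip}

\def\calO{\mathcal{O}}
\def\calR{\mathcal{R}}
\def\ptime{\mathsf{P}}
\def\nl{\mathsf{NL}}
\def\nc{\mathsf{NC}}
\def\on{\mathit{on}}
\def\off{\mathit{off}}

\title{How Far Can Ranked Pairs Be Parallelized?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Csar, Lackner and Pichler showed that winner determination is NL-complete for the Schulze method and P-complete for ranked pairs. We determine how much parallelism the latter result leaves room for, given $m$ candidates, polynomially many voters and a fixed tie-breaking order.
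We prove that ranked pairs on $T\log^{\calO(1)}T$ candidates simulates $T$ steps of any random access machine with logarithmic word length. Parallel time $m^{1-\delta}$ on polynomially many processors would therefore give all such machines a polynomial speedup. This conditional lower bound is tight: although the rule inspects $\Theta(m^2)$ pairs in sequence, we compute it in parallel time $\calO(m\log^4 m)$.
We also separate the two rules unconditionally. In a Pregel model where combined messages have $\calO(\log m)$ bits, ranked pairs takes $\Theta(m)$ supersteps deterministically and $\Omega(m/\log m)$ with randomisation, whereas a randomised algorithm recognises a Schulze winner in $\calO(\sqrt m\log^2 m)$ supersteps.
\end{abstract}

\section{Introduction}

The Schulze method~\cite{schulze} and ranked pairs~\cite{tideman} both choose a winner from the pairwise majority margins, and they share many axiomatic properties. When there are tens of thousands of candidates, the choice between them may depend on how well each can use a parallel computer. Csar, Lackner and Pichler~\cite{clp} studied this question. They proved that winner determination is $\nl$-complete for the Schulze method and $\ptime$-complete for ranked pairs\footnote{The hardness proof in the updated version of their paper is due to Fitzsimmons, Hassan and Hemaspaandra.}, and they gave a Schulze algorithm for the vertex-centric framework Pregel~\cite{pregel}.

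This classification leaves two questions open. First, $\ptime$-completeness only excludes polylogarithmic parallel time, assuming $\nc\neq\ptime$. The direct parallelization of ranked pairs handles one pair after the other and takes about $m^2$ steps for $m$ candidates. The classification is consistent with this being optimal, and also with an algorithm that takes $m^{0.01}$ steps. Second, a Pregel computation is measured in supersteps and network traffic, and $\ptime$-completeness bounds neither.

We answer both questions, and in both cases the threshold is $m$, up to logarithmic factors. Our main lower bound rests on the observation that the quadratically many pairs can act as the wiring of a random access memory, so that one memory access costs only polylogarithmically many candidates. The matching algorithm guesses the final ranking, finds in parallel the first pair on which the guess is wrong, and corrects the guess by a cutting-plane step.

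\smallskip
\noindent
{\bf Structure and main results.}
Section~\ref{sect:prelim} fixes the definitions and the machine models, and Section~\ref{sect:conclusion} lists open problems. Throughout, the tie-breaking order is fixed and the number of voters is polynomial in $m$. We prove the following.
\\[1.1ex]
$\bullet$ In Section~\ref{sect:complexity}, we simulate $T$ steps of a random access machine (RAM) with logarithmic word length by ranked pairs on $T\log^{\calO(1)}T$ candidates. Thus, unless all these machines have a polynomial parallel speedup, ranked pairs cannot be computed in time $m^{1-\delta}$ on polynomially many processors for any $\delta>0$.
\\[1.1ex]
$\bullet$ In Section~\ref{sect:algorithm}, we compute the whole ranked pairs ranking in time $\calO(m\log^4m)$ on polynomially many processors. Hence the exponent in the lower bound cannot be raised.
\\[1.1ex]
$\bullet$ In Section~\ref{sect:pregel}, we consider Pregel algorithms with $\calO(\log m)$-bit combined messages. Without any complexity assumption, ranked pairs needs $\Omega(m)$ supersteps deterministically, which is tight, and $\Omega(m/\log m)$ with randomisation. For the Schulze method, $\calO(\sqrt m\log^2m)$ supersteps suffice with randomisation.

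\smallskip
\noindent
{\bf Related work.}
The hardness proof in~\cite{clp} starts from Greenlaw's $\ptime$-complete greedy acyclic subgraph problem~\cite{greenlaw}. We know of no published subquadratic bound on the parallel time of ranked pairs, and of no lower bound on its number of supersteps. If ties may be broken freely, winner determination is $\mathsf{NP}$-complete~\cite{brill}. Schulze winners can be found in nearly quadratic sequential time~\cite{svx,aeh}. Conitzer and Sandholm~\cite{cs} bound the communication needed to elicit preferences from the voters, whereas in our setting the margins have already been computed.

Condon~\cite{condon} introduced \emph{strict $\ptime$-completeness} for problems whose best parallel algorithm cannot be improved polynomially without a polynomial speedup for all of $\ptime$. Our first two results give ranked pairs this form of optimality. Reinhardt~\cite{reinhardt} extended her theory using circuits with selection gates. A reduction that spends one candidate per gate of an ordinary circuit would only give us the exponent $1/2$, because the known circuits for $T$ RAM steps have about $T^2$ gates.

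Our algorithm uses Vaidya's volumetric cutting-plane method~\cite{vaidya}. Learning a linear order from mistakes goes back to Goldman, Rivest and Schapire~\cite{grs}. Cutting planes were used for learning by Maass and Tur\'an~\cite{mt} and for graph problems by Blikstad et al.~\cite{blikstad}. Further borrowed techniques are credited where they are used.

\section{Preliminaries}
\label{sect:prelim}

A \emph{list} on a vertex set $V$ is a sequence of edges $(u,v)$ with $u\neq v$. It is \emph{simple} if no two of its edges have the same set of endpoints. A list is processed in order: $(u,v)$ is \emph{rejected} if the edges locked so far contain a path from $v$ to $u$, and is \emph{locked} otherwise. We write $\log$ for the binary logarithm and assume that $m$ is sufficiently large.

\subsection{Voting}

There are $n\le m^{\calO(1)}$ voters, each with a weak order on a set $A$ of $m$ candidates. The \emph{margin} $\mu(a,b)$ is the number of voters who prefer $a$ to $b$ minus the number who prefer $b$ to $a$. The pairs with positive margin are the edges of the \emph{weighted tournament graph}.

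The \emph{width} of a path in this graph is its least margin. Let $p(a,b)$ be the greatest width of a path from $a$ to $b$, or $0$ if there is none. Candidate $c$ is a \emph{Schulze winner} if $p(c,v)\ge p(v,c)$ for all $v\ne c$.

\emph{Ranked pairs} processes the list of all ordered pairs of distinct candidates, sorted by non-increasing margin. Equal margins are arranged by a given tie-breaking order on the pairs, for example the lexicographic order used in~\cite{clp}. The locked edges form a linear order, the \emph{ranking}, whose top candidate wins.

We need the standard construction of profiles~\cite{mcgarvey,em}. A \emph{star forest} is a vertex-disjoint union of stars, each directed entirely towards or entirely away from its centre. Two voters produce margin $2$ on its edges and $0$ on all other pairs: both rank the stars as consecutive blocks, with tails above heads in each block, and they disagree on everything else. Moreover, a simple list that covers all $M=\binom m2$ pairs can be given the margins $2M,2M-2,\dots,2$ by a profile that is computable in logarithmic space.

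The next lemma refines the characterisation of the ranking by Zavist and Tideman~\cite{zt}. A \emph{guess} for a list on $V$ is a vector $x\in\mathbb R^V$. An edge $(u,v)$ is \emph{forward} if $x_u<x_v$, and \emph{backward} otherwise. A backward edge $(u,v)$ is \emph{explained} if the forward edges that precede it in the list contain a path from $v$ to $u$.

\begin{lemma}
\label{lem:guess}
If every backward edge is explained, then exactly the forward edges are locked. Otherwise, the first unexplained backward edge is locked.
\end{lemma}
\begin{proof}
Suppose that exactly the forward edges have been locked so far. If the next edge is forward, it is locked, because forward edges form no cycle. If it is backward, it is rejected precisely when it is explained. Both claims follow by induction.
\end{proof}

\begin{example}
{\em
Take the list $(a,b),(b,c),(c,a)$. If $x_b<x_c<x_a$, then $(a,b)$ is backward and unexplained, since the forward path $b,c,a$ comes later. We learn that $(a,b)$ is locked. If $x_a<x_b<x_c$, then the only backward edge $(c,a)$ is explained, and the guess is confirmed.
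\hfill $\diamond$
}
\end{example}

\subsection{Models of Computation}

A \emph{RAM} running for $T$ steps has a fixed program, constantly many registers, and $2^w$ memory cells, with word length $w=\calO(\log T)$. It has indirect loads and stores, conditional jumps, and the usual arithmetic and bitwise operations. Its input occupies at most $T$ cells, and the other cells are initially zero. \emph{Parallel time} means time on a deterministic PRAM with polynomially many processors. Logarithmic-space reductions, reachability, and arithmetic on rational matrices, including inversion~\cite{bcp}, are in $\nc^2$. On inputs of length $N$ they thus take parallel time $\calO(\log^2N)$.

In a \emph{Pregel algorithm}, each candidate $v$ is a vertex that initially knows the margins $\mu(v,\cdot)$. The set $A$, a bound on $n$, the tie-breaking order and the distinguished candidate are known to all vertices. A \emph{word} now has $\Theta(\log m)$ bits. In one superstep, each vertex may do any local computation, \emph{publish} one word to all vertices, and send a separate word to each other vertex. The words sent to the same vertex are merged into one word by an associative and commutative \emph{combiner}. Randomised algorithms have shared random bits and err with probability at most $1/3$. The algorithm of~\cite{clp} fits this model, since its messages are determined by the edge weights and by $\calO(1)$ words per vertex, which can be published.

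\section{Computational Complexity}
\label{sect:complexity}

Following~\cite{clp}, we consider this problem for a voting rule $\calR$.

\begin{center}
{\small
\begin{tabular}{ll}
\toprule
\multicolumn{2}{c}{\textsc{$\calR$ Winner Determination}}\\
\midrule
{\bf Instance:} & the margins of an election, and a candidate $c$\\
{\bf Question:} & Does $c$ win under $\calR$?\\
\bottomrule
\end{tabular}
}
\end{center}

\noindent
Our bounds on its parallel time are as follows.

\begin{theorem}
\label{thm:ram}
For every RAM, there is a logarithmic-space reduction that maps an input and a unary time bound $T$ to an instance of \textsc{Ranked Pairs Winner Determination} with $T\log^{\calO(1)}T$ candidates and pairwise distinct margins, whose answer is yes if and only if the RAM accepts within $T$ steps.

Hence, if this problem has parallel time $\calO(m^{1-\delta})$ for some $0<\delta<1$, then acceptance within $T$ steps can be decided in parallel time $\calO(T^{1-\delta'})$, for every RAM and every $\delta'<\delta$.
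\end{theorem}

\begin{theorem}
\label{thm:algorithm}
The ranked pairs ranking can be computed in parallel time $\calO(m\log^4m)$.
\end{theorem}

Theorem~\ref{thm:algorithm} is proved in Section~\ref{sect:algorithm}. The second part of Theorem~\ref{thm:ram} follows from the first by running the reduction and then the assumed algorithm. The reduction passes through two intermediate problems.

\medskip
\noindent
An {\bf indirect circuit} is a sequence of Boolean gates $g_0,\dots,g_{N-1}$ with $N=2^k$, one of which is the output. A \emph{NOR gate} has a set of earlier gates as inputs and has value $1$ if and only if none of them does. The set may be empty, which provides constants. A \emph{load gate} $g_j$ has a sequence of $k$ earlier gates as inputs. Their values spell a binary number $\alpha$, which is promised to be less than $j$, and $g_j$ takes the value of $g_\alpha$.

\begin{lemma}
\label{lem:circuit}
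Acceptance by a fixed RAM within $T$ steps reduces in logarithmic space to evaluating an indirect circuit with $T\log^{\calO(1)}T$ gates.
\end{lemma}
\begin{proof}
We use path copying, a standard technique for persistent data structures~\cite{dsst}. We may assume that each step reads one cell and then writes to the same cell, possibly the old value. We prepend at most $T$ steps that write the input into an all-zero memory, and we let the machine idle after halting.

View the memory as a complete binary tree of depth $w$. A node is represented by a \emph{record}, which is a block of consecutive gates. The record of a leaf holds a word. The record of an inner node holds two pointers, namely the indices at which the records of its children begin. The all-zero memory needs $w+1$ records, one per depth.

To simulate a step, start at the current root record and follow the bits of the address. At each level, select one pointer, add the offsets to it, and fetch the child's record with load gates. From the leaf, the registers and the program counter, compute the new registers, the new program counter and the word to be written. Then produce $w+1$ new records for the path just followed. Each new inner record points to the next new record and keeps the old pointer to the child off the path.

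All pointers that are followed lead to earlier gates, so the promise holds. Every step uses the same layout of $(w+k)^{\calO(1)}$ gates, so the indices of the new records are known in advance and the circuit can be written in logarithmic space. Some $k=\log T+\calO(\log\log T)$ leaves room for all steps, and we pad with constant gates.
\end{proof}

\noindent
A {\bf guarded program} on a vertex set $V$ is a sequence of instructions. Each instruction has a \emph{guard}, which is a set of earlier instructions, and may have an edge between two distinct vertices of $V$. It is \emph{open} if no member of its guard has succeeded. It \emph{succeeds} if it is open and its edge, if any, closes no cycle with the edges of the earlier successful instructions.

Each instruction is declared \emph{plain} or \emph{special}. A plain instruction must have an edge and an empty guard, and may belong to no guard. The edges of the plain instructions must form a simple list. The point of the next lemma is that plain instructions cost no candidates.

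\begin{lemma}
\label{lem:guard}
Given a guarded program on $V$ with $S$ special instructions, and a special instruction $o$, one can construct in logarithmic space an election with $|V|+2S$ candidates and distinct margins, in which a distinguished candidate is the ranked pairs winner if and only if $o$ fails.
\end{lemma}
\begin{proof}
Add two vertices $h^-,h^+$ for each special instruction $h$. Call two instructions \emph{rivals} if one is in the guard of the other. Rivals never both succeed. Our list begins with the following \emph{wires}:
\begin{itemize}[leftmargin=*]
\item $(u,h^-)$ and $(h^+,v)$, for each special instruction $h$ with an edge $(u,v)$;
\item $(h^+,f^-)$ and $(f^+,h^-)$, for each pair of rivals $h,f$.
\end{itemize}
It continues with one edge per instruction, in program order. A plain instruction contributes its own edge, and a special instruction $h$ contributes the \emph{test edge} $(h^-,h^+)$. This list is simple. The test edge is the only edge leaving $h^-$ and the only edge entering $h^+$. In particular, the wires are acyclic and are all locked.

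We show by induction that the edge contributed by an instruction is locked if and only if the instruction succeeds. Assume this holds so far, and consider a locked path between two vertices of $V$. If it leaves $V$ by a wire $(u,h^-)$, it continues to $h^+$, so $h$ has succeeded. For each rival $f$ of $h$, the vertex $f^-$ is then a sink. Hence the path returns to $V$ by the wire $(h^+,v)$. Reachability within $V$ is therefore the same as in the program, which settles the case that the next instruction is plain.

Let the next instruction $h$ be special. If some $f$ in its guard has succeeded, the path $h^+,f^-,f^+,h^-$ rejects the test edge. Otherwise no rival $f$ has a locked test edge, so $f^-$ is a sink and $f^+$ is a source. Then a path from $h^+$ to $h^-$ exists if and only if $h$ has an edge $(u,v)$ and $v$ reaches $u$. This completes the induction.

We finish as in the hardness proof of~\cite{clp}. Append $(o^+,z)$ for every vertex $z$ not yet paired with $o^+$, then append one edge for each remaining pair, and assign decreasing margins. If $o$ succeeds, then $o^-$ is ranked above $o^+$. If $o$ fails, then $o^+$ reaches $o^-$ and no edge of the list into $o^+$ is locked. All edges out of $o^+$ are then locked, so $o^+$ reaches every vertex and wins.
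\end{proof}

\noindent
The {\bf random access memory} is the main step of the reduction. Cell $a$ consists of two vertices $L_a,R_a$, and it holds a $1$ if there is an edge $(L_a,R_a)$. A load has edges to or from all cells. A binary search ensures that, for every cell but the addressed one, the edges that read it are redundant or rejected.

\begin{lemma}
\label{lem:memory}
An indirect circuit with $N=2^k$ gates can be translated in logarithmic space into a guarded program with $\calO(Nk)$ vertices and $\calO(Nk^2)$ special instructions, one of which fails if and only if the output is $1$.
\end{lemma}
\begin{proof}
Create $L_a$ and $R_a$ for $0\le a<N$, and write $a_1,\dots,a_k$ for the bits of $a$, most significant first. For each gate $g_j$ there will be special instructions $\on_j$ and $\off_j$, intended to succeed exactly if $g_j=1$ and $g_j=0$, respectively. Guards and edges are absent unless stated. We translate the gates in order.

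If $g_j$ is a NOR gate, append $\on_j$ with guard $\{\on_i: g_i\text{ is an input of }g_j\}$, and then $\off_j$ with guard $\{\on_j\}$.

If $g_j$ is a load gate with inputs $g_{i_1},\dots,g_{i_k}$, create new vertices $z_1,\dots,z_{k+2}$, and put $z^L=z_{k+1}$ and $z^R=z_{k+2}$. Append the following.
\begin{enumerate}[leftmargin=*]
\item For all $b\le k$ and $b<b'\le k+2$: a special instruction with edge $(z_b,z_{b'})$ and guard $\{\off_{i_b}\}$, and one with edge $(z_{b'},z_b)$ and guard $\{\on_{i_b}\}$.
\item For $b=1,\dots,k$ in this order, for all $a$ and $C\in\{L_a,R_a\}$: a plain instruction with edge $(C,z_b)$ if $a_b=0$, and with edge $(z_b,C)$ if $a_b=1$.
\item For all $a$: plain instructions with edges $(z^L,L_a)$ and $(R_a,z^R)$.
\item The instruction $\off_j$ with edge $(z^R,z^L)$, and then $\on_j$ with guard $\{\off_j\}$.
\end{enumerate}
For both types of gate, finish with a special \emph{write instruction} that has edge $(L_j,R_j)$ and guard $\{\off_j\}$. The plain edges form a simple list, and the size and space bounds are immediate.

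To prove correctness, we define a guess $x$ from the true gate values. It is used only in the analysis. Let
\[
(x_{L_a},x_{R_a})=\begin{cases}(a-0.2,\ a+0.2)&\text{if }g_a=1,\\ (a+0.2,\ a-0.2)&\text{if }g_a=0.\end{cases}
\]
For a load gate with address $\alpha$ and for $b\le k$, let $t_b$ be the $k$-bit number $\alpha_1\cdots\alpha_{b-1}10\cdots0$, and put
\[
x_{z_b}=t_b-0.5,\qquad x_{z^L}=x_{L_\alpha}-0.1,\qquad x_{z^R}=x_{R_\alpha}+0.1 .
\]
We show by induction along the program that $\on_j$ and $\off_j$ behave as intended and that every edge of a successful instruction is forward. While this holds, an open instruction with a forward edge succeeds. The claim is clear for NOR gates. A write instruction is open only if $g_j=1$, and then its edge is forward. Now consider a load gate with address $\alpha$.

In step~1, the open edge is $(z_b,z_{b'})$ if $\alpha_b=1$, and $(z_{b'},z_b)$ if $\alpha_b=0$. In the first case $\alpha\ge t_b$, and $t_{b'}>t_b$ for $b<b'\le k$. In the second case $\alpha\le t_b-1$, and $t_{b'}<t_b$ for $b<b'\le k$. Since $x_{z^L}$ and $x_{z^R}$ are within $0.3$ of $\alpha$, all open edges are forward.

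In steps~2 and~3, fix $a$ and $C\in\{L_a,R_a\}$. If $b\le k$ and $a$ agrees with $\alpha$ on the first $b-1$ bits, then $a\ge t_b$ holds exactly if $a_b=1$. So the edge between $C$ and $z_b$ is forward. If $a=\alpha$, the edges of step~3 are forward as well. It remains to treat $a\ne\alpha$ and $\beta<b\le k+2$, where $\beta$ is the first position at which $a$ and $\alpha$ differ. By then, the edge between $C$ and $z_\beta$ has succeeded. Together with step~1, it gives the forward path $C,z_\beta,z_b$ if $a<\alpha$, and the forward path $z_b,z_\beta,C$ if $a>\alpha$. An edge between $C$ and $z_b$ either has the direction of this path and is forward, or closes a cycle with it and fails.

In step~4, if $g_\alpha=0$, then $x_{z^R}=\alpha-0.1<\alpha+0.1=x_{z^L}$, so the edge is forward and $\off_j$ succeeds. If $g_\alpha=1$, then the write instruction of $g_\alpha$ has succeeded, because $\alpha<j$. The path $z^L,L_\alpha,R_\alpha,z^R$ then makes $\off_j$ fail. This completes the induction, and the $\off$ instruction of the output gate is the one required.
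\end{proof}

Composing Lemmas~\ref{lem:circuit}, \ref{lem:memory} and~\ref{lem:guard} gives an election with $\calO(N\log^2N)=T\log^{\calO(1)}T$ candidates. This proves Theorem~\ref{thm:ram}.

\section{Computation of the Ranked Pairs Ranking}
\label{sect:algorithm}

We now prove Theorem~\ref{thm:algorithm}. Let $x^*_v\in\{1,\dots,m\}$ be the position of $v$ in the ranking, counted from the top. Given a guess $x$, we can test all backward edges simultaneously, with one reachability test each. By Lemma~\ref{lem:guess}, we either confirm that $x$ orders the candidates correctly or obtain a pair with
\begin{equation}
\label{eq:cut}
x_v-x_u\le0\qquad\text{and}\qquad x^*_v-x^*_u\ge1 .
\end{equation}
This pair gives a hyperplane that separates $x$ from $x^*$. We choose the guesses by a variant of Vaidya's method~\cite{vaidya} that never discards a constraint. The analysis follows his ideas. We give it in full because we need bounds on parallel time and precision. The constants are not optimised:
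\[
\eta=\frac1{40000\lceil\log m\rceil},\qquad \tau=\frac\eta{2000},\qquad \lambda_0=\frac{\sqrt\eta}{40}.
\]

\medskip
\noindent
The {\bf potential} is defined by a family of affine functions $\ell_1,\dots,\ell_q$ on $\mathbb R^A$, each with $\ell_i(x^*)\ge1$ and $\|\nabla\ell_i\|^2\le2$. Initially these are the $2m$ functions $y_v$ and $m+1-y_v$ of $y\in\mathbb R^A$. Let $\Omega$ be the set on which all of them are positive. For $x\in\Omega$, put
\[
b_i=\frac{\nabla\ell_i}{\ell_i(x)},\qquad H=\sum_ib_ib_i^\top,\qquad \Phi(x)=\frac12\ln\det H-\eta^2\sum_i\ln\ell_i(x),
\]
\[
\sigma_i=b_i^\top H^{-1}b_i,\qquad w_i=\sigma_i+\eta^2,\qquad g=\sum_iw_ib_i,\qquad W=\sum_iw_ib_ib_i^\top .
\]
Write $\|d\|_W=\sqrt{d^\top Wd}$, and let $\lambda=\|g\|_{W^{-1}}$ and $\Delta=\Phi(x)-\inf_\Omega\Phi$. We call $\Delta$ the \emph{gap} of $x$. Note that $\sum_i\sigma_i=m$, and that the initial functions give $H\succeq(m+1)^{-2}I$. From $W\succeq\sigma_ib_ib_i^\top$ and $W\succeq\eta^2H$ we get
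\begin{equation}
\label{eq:norm}
\|b_i\|^2_{W^{-1}}\le\min\{1/\sigma_i,\ \sigma_i/\eta^2\}\le1/\eta .
\end{equation}

\begin{algorithm}
\caption{Ranked pairs by repeated guessing}
\label{alg:main}
\begin{algorithmic}
\small
\State sort the pairs, and set $x_v=(m+1)/2$ for all $v\in A$;
\While{some backward edge is unexplained}
  \State let $(u,v)$ be the first such edge, and let $a=e_v-e_u$;
  \State choose $\rho\in\{2^j:j\in\mathbb Z\}$ with $\tau\le a^\top H^{-1}a/\rho^2\le4\tau$;
  \State add the function $\ell(y)=a^\top(y-x)+\rho$ to the family; \Comment{cut}
  \For{$60$ steps} \Comment{recentring}
     \State $x\gets x+\frac14W^{-1}g$, rounded to multiples of $2^{-m^2}$;
  \EndFor
\EndWhile
\State output the candidates in increasing order of $x$;
\end{algorithmic}
\end{algorithm}

In Algorithm~\ref{alg:main}, $e_v$ is the unit vector of $v$, and $H,W,g$ always refer to the current point and family. The output is correct by Lemma~\ref{lem:guess}, and every added function satisfies $\ell(x^*)\ge1$ by~\eqref{eq:cut}. It remains to bound the time.

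\medskip
\noindent
{\bf Recentring} is governed by the following lemma.

\begin{lemma}
\label{lem:newton}
(i) If $\lambda\le\lambda_0$, then $\Delta\le\lambda^2$.
(ii) If $\Delta<\lambda_0^2/8$, then $\lambda^2\le8\Delta$, and the point $x+\frac14W^{-1}g$ lies in $\Omega$ and has gap at most $7\Delta/8$.
\end{lemma}
\begin{proof}
For a vector $d$, let $r_i=b_i^\top d$, so that $\ell_i(x+d)=(1+r_i)\ell_i(x)$. If $\|d\|_W\le4\lambda_0$, then~\eqref{eq:norm} gives $|r_i|\le1/10$ for all $i$, and hence $x+d\in\Omega$.

(i) Choose a random $m$-element index set $J$ with probability proportional to the squared determinant of $(b_i)_{i\in J}$. By the Cauchy--Binet formula, $\Pr[i\notin J]=\det(H-b_ib_i^\top)/\det H=1-\sigma_i$. By the same formula, moving to $x+d\in\Omega$ multiplies $\det H$ by the expectation of $\prod_{i\in J}(1+r_i)^{-2}$. Jensen's inequality yields
\[
\Phi(x+d)-\Phi(x)\ \ge\ \psi(d):=-\sum_iw_i\ln(1+r_i).
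\]
For $|r|\le1/10$ we have $-\ln(1+r)\ge-r+r^2/4$. On the ball $\|d\|_W\le4\lambda_0$, therefore, $\psi(d)\ge-\lambda\|d\|_W+\|d\|_W^2/4\ge-\lambda^2$. The middle expression is non-negative on the boundary of the ball. As $\psi$ is convex and $\psi(0)=0$, we have $\psi\ge0$ outside the ball. Thus $\Delta\le\lambda^2$.

(ii) For $|r|\le1/10$, both $\frac12((1+r)^{-2}-1)$ and $-\ln(1+r)$ are at most $-r+2r^2$. On the same ball, the concavity of $\ln\det$ therefore gives
\[
\Phi(x+d)-\Phi(x)\le\sum_i\Big(\sigma_i\frac{(1+r_i)^{-2}-1}2-\eta^2\ln(1+r_i)\Big)\le-g^\top d+2\|d\|_W^2 .
\]
The case $\lambda=0$ is covered by~(i). Otherwise take $d=(t/\lambda)W^{-1}g$ with $t=\min\{\lambda,\lambda_0\}/4$. This lowers $\Phi$ by at least $t\lambda-2t^2\ge\min\{\lambda,\lambda_0\}^2/8$. The decrease is at most $\Delta<\lambda_0^2/8$, so $\lambda<\lambda_0$ and $\lambda^2\le8\Delta$. Hence $d=\frac14W^{-1}g$, and by~(i) the decrease is at least $\lambda^2/8\ge\Delta/8$.
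\end{proof}

\noindent
A {\bf cut} raises the minimum of the potential and keeps the gap small. Call $x$ \emph{centred} if $\Delta\le\tau^2/(8\eta)$. The initial point is centred, since $g=0$ there by symmetry.

\begin{lemma}
\label{lem:cut}
A cut at a centred point $x$ has $\rho\le m^2$ and raises $\inf\Phi$ by at least $\tau/4$. Afterwards, the gap of $x$ is at most $121\tau^2/\eta$, which is less than $\lambda_0^2/16$.
\end{lemma}
\begin{proof}
We have $\rho^2\le a^\top H^{-1}a/\tau\le2(m+1)^2/\tau\le m^4$, and so $\eta^2\ln\rho\le\tau/10$. Lemma~\ref{lem:newton}(ii) gives $\lambda\le\tau/\sqrt\eta$.

Mark the quantities after the cut with a prime. Let $b=a/\rho$ and $\theta=b^\top H^{-1}b\in[\tau,4\tau]$. Then $H'=H+bb^\top$ satisfies $H\preceq H'\preceq2H$. Thus $\sigma_i/2\le\sigma_i'\le\sigma_i$ for $i\le q$, and $W'\succeq W/2$. Both the $\sigma_i$ and the $\sigma'_i$ sum to $m$, so $\sum_{i\le q}(\sigma_i-\sigma_i')=\sigma'_{q+1}\le4\tau$. We have
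\[
g'=g-\sum_{i\le q}(\sigma_i-\sigma_i')b_i+(\sigma'_{q+1}+\eta^2)\,b .
\]
Applying~\eqref{eq:norm} to the new family and using $\eta^2\le\tau$, we obtain
\[
\lambda'\le\sqrt2\,\lambda+(8\tau+\eta^2)/\sqrt\eta\le11\tau/\sqrt\eta<\lambda_0/4 .
\]
By Lemma~\ref{lem:newton}(i), $\Delta'\le121\tau^2/\eta<0.07\tau$. Finally,
\[
\inf\Phi'=\Phi(x)+\tfrac12\ln(1+\theta)-\eta^2\ln\rho-\Delta'\ge\inf\Phi+(0.49-0.1-0.07)\,\tau ,
\]
which is more than $\inf\Phi+\tau/4$.
\end{proof}

\noindent
The {\bf number of iterations} now follows. Initially, $\inf\Phi\ge-2m\ln(m+1)$. At $x^*$, every $\ell_i$ is at least $1$ and the trace of $H$ is at most $2q$, so $\Phi(x^*)\le\frac m2\ln(2q)$. After $K$ cuts, all at centred points, we therefore have
\[
K\tau/4\le2m\ln(m+1)+\tfrac m2\ln(4m+2K).
\]
This implies $K=\calO(m\log^2m)$.

We check by induction that every cut is indeed made at a centred point, despite the rounding. Suppose this has held so far. Then $q=\calO(m\log^2m)$, and every $\ell_i$ is at most $2m^2$ on $\Omega$. A point $x$ with gap at most $1$ has $\Phi(x)\le\Phi(x^*)+1$, so each $i$ satisfies
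\[
-\eta^2\ln\ell_i(x)\le\Phi(x)+m\ln(m+1)+\eta^2q\ln(2m^2)=\calO(m\log m).
\]
Hence $\ell_i(x)\ge2^{-\calO(m\log^3m)}$. Rounding such a point changes each $\ell_i$ by a factor within $1\pm2^{-m}$. The point thus stays in $\Omega$, and $\Phi$ changes by at most some $\xi=\calO(m2^{-m})$. By Lemmas~\ref{lem:newton}(ii) and~\ref{lem:cut}, the gap after $j$ recentring steps is at most $(7/8)^j\cdot121\tau^2/\eta+8\xi$. This is less than $\lambda_0^2/8$ for all $j$, and less than $\tau^2/(8\eta)$ for $j=60$. So the next cut is made at a centred point.

The lower bound on the $\ell_i(x)$ also gives $\rho\ge2^{-\calO(m\log^3m)}$, so all numbers have polynomially many bits. An iteration consists of simultaneous reachability tests and constantly many stages of rational matrix arithmetic, and takes parallel time $\calO(\log^2m)$. The total is $\calO(m\log^4m)$, which proves Theorem~\ref{thm:algorithm}.

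\section{Supersteps in Pregel}
\label{sect:pregel}

For Pregel algorithms as defined in Section~\ref{sect:prelim}, the two rules can be separated without any complexity assumption.

\begin{theorem}
\label{thm:pregel}
The following hold for \textsc{Ranked Pairs Winner Determination}.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item Deterministic Pregel algorithms need $\Omega(m)$ supersteps, and $\calO(m)$ suffice.
\item With at most $n$ voters, where $n\ge225$, randomised Pregel algorithms need $\Omega(\min\{n,m\}/\log m)$ supersteps, and $\calO(\min\{n,m\})$ suffice.
\item Fix any split of the candidates between two machines, each holding at least $m/3$ candidates and their margins. Under any protocol, the machines must exchange $\Omega(m^2\log m)$ bits in the setting of (a), and $\Omega(m\min\{n,m\})$ bits in the setting of (b).
\end{enumerate}
The lower bounds are worst-case bounds. They hold for every tie-breaking order, even if all votes are linear orders and no margin is zero.
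\end{theorem}

\begin{theorem}
\label{thm:schulze}
A randomised Pregel algorithm with polynomial-time local computation solves \textsc{Schulze Winner Determination} in $\calO(\sqrt m\log^2m)$ supersteps, with error probability at most $1/m$.
\end{theorem}

\noindent
The {\bf lower bounds} use two bipartite graphs joined by matchings, a layout familiar from distributed lower bounds such as~\cite{fhw}. It suffices to prove~(c). Indeed, two machines can simulate a superstep with $\calO(m\log m)$ bits: each sends the words published by its vertices, and one combined word for each vertex of the other machine.

Let $k=\lfloor m/8\rfloor$. Choose candidates $a_i,b_i$ on the first machine and $c_i,d_i,s,t$ on the second, for $i\in\mathbb Z_k$. For parameters $1\le r\le k$ and $K\ge2$, let $Z$ consist of the $kr$ pairs $(i,j)$ with $j-i\in\{0,\dots,r-1\}$ modulo $k$. Given $X,Y\in\{0,\dots,K-1\}^Z$, assign levels to edges as follows.

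\begin{center}
\begin{tabular}{ll}
\toprule
edges & level\\
\midrule
$(s,c_i)$, $(b_i,c_i)$, $(d_i,a_i)$, $(d_i,t)$ for $i\in\mathbb Z_k$ & $2K+3$\\
$(a_i,b_j)$ for $(i,j)\in Z$ & $2X_{ij}+4$\\
$(c_j,d_i)$ for $(i,j)\in Z$ & $2Y_{ij}+3$\\
$(t,s)$ & $2$\\
$(s,z)$ for every $z$ not yet paired with $s$ & $1$\\
\bottomrule
\end{tabular}
\end{center}

These edges split into $2r+6$ star forests. For each forest and each $\ell\le2K+3$, let four voters produce margin $4$ on its edges of level at least $\ell$. Add one voter with a fixed ranking. There are $4(2r+6)(2K+3)+1$ voters. An edge of level $\ell$ has margin $4\ell\pm1$, and pairs joined by no listed edge have margin $\pm1$. So ranked pairs processes the levels in decreasing order, however ties are broken. The margins on the first machine depend only on $X$, and those on the second only on $Y$.

We claim that $s$ wins if and only if $Y_{ij}>X_{ij}$ for some $(i,j)\in Z$. Call the edges $(c_j,d_i)$ \emph{critical}. The other edges of level at least $3$ form an acyclic graph, in which the only possible path from $d_i$ to $c_j$ is $d_i,a_i,b_j,c_j$. As long as no critical edge has been locked, each of these other edges is locked in its turn. During that time, $(c_j,d_i)$ is rejected precisely if $(a_i,b_j)$ precedes it, that is, if $X_{ij}\ge Y_{ij}$. Hence some critical edge is locked if and only if some $Y_{ij}>X_{ij}$.

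If $(c_j,d_i)$ is locked, the path $s,c_j,d_i,t$ rejects $(t,s)$. All edges of level~$1$ are then locked, so $s$ reaches every candidate and wins. If no critical edge is locked, then $s$ reaches only the $c_j$ when $(t,s)$ is processed. That edge is locked and $s$ loses. This proves the claim.

For the randomised bound, take $K=2$ and $r=\min\{k,\lfloor(n-169)/56\rfloor\}$, which uses $56r+169\le n$ voters. The machines must decide whether the sets $\{X=0\}$ and $\{Y=1\}$ intersect. Set disjointness on a universe of size $kr$ needs $\Omega(kr)$ bits, even with shared randomness and error $1/3$~\cite{ks}.

For the deterministic bound, take $r=K=k$, which uses $\calO(m^2)$ voters. Candidate $s$ loses on every input $(X,X)$. If $(X,X)$ and $(X',X')$ had the same transcript for some $X\ne X'$, the protocol would also report a loss on both $(X,X')$ and $(X',X)$. But $s$ wins on one of these. There are thus at least $k^{k^2}$ transcripts, and $\Omega(m^2\log m)$ bits are needed.

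\medskip
\noindent
The {\bf upper bounds} in Theorem~\ref{thm:pregel} let every vertex learn all margins. Publishing them takes $\calO(m)$ supersteps. For the bound $\calO(n)$, we use the reconstruction argument of Montealegre et al.~\cite{mprt}, which relies on unbounded local computation. Each vertex publishes $(n+3)\lceil\log m\rceil$ independent random parities of the binary encoding of its row of margins. Consider a wrong margin matrix, induced by at most $n$ voters, that differs from the true one in exactly $j$ rows. It matches all parities with probability at most $m^{-j(n+3)}$. By antisymmetry, it is determined by the set of these $j$ candidates and by the margins among them, which leaves at most $m^j\cdot m^{jn}$ possibilities. So some wrong matrix survives with probability at most $\sum_{j\ge1}m^{-2j}<1/3$. This completes the proof of Theorem~\ref{thm:pregel}.

\medskip
\noindent
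The {\bf Schulze algorithm} of Theorem~\ref{thm:schulze} combines known tools: the sampling of Ullman and Yannakakis~\cite{uy}, random delays as used by Nanongkai~\cite{nanongkai}, and binary search on the widths.

We first compute the vertices reachable from a published set $S$, in a digraph whose vertices know their incoming edges. Let $h=\lceil\sqrt m\,\rceil$, and make each vertex a \emph{hub} independently with probability $10\ln m/h$. The \emph{sources} are the hubs and the set $S$. Each source $z$ receives an independent uniform delay $t_z\in\{1,\dots,h\}$ and runs a breadth-first search to depth $h$. That is, a vertex at distance $d\le h$ from $z$ publishes the name of $z$ in phase $t_z+d$. For a fixed vertex and phase, the number of names is a sum of independent indicators with mean $\calO(\log m)$. By a Chernoff bound, $\calO(\log m)$ supersteps suffice for each of the $2h$ phases, except with probability $m^{-3}$.

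Everyone now knows which vertices are within distance $h$ of each source. Fix a shortest path from $S$ to each reachable vertex. Except with probability $m^2\cdot m^{-10}$, any $h$ consecutive vertices on these paths include a hub. Every vertex can then obtain the reachable set as a transitive closure of the published information. This takes $\calO(\sqrt m\log m)$ supersteps.

Next, we compute all widths $p(c,v)$ bit by bit, from the most significant bit down. Suppose that everyone knows $f(v)$, the value of $p(c,v)$ rounded down to a multiple of $2^{i+1}$, for all $v\ne c$. Put $f(c)=\infty$. Keep an edge $(u,v)$ with $v\ne c$ if $f(u)\ge f(v)$ and $\mu(u,v)\ge f(v)+2^i$. Let $S$ consist of the heads of kept edges with $f(u)>f(v)$, and publish it.

Then $p(c,v)\ge f(v)+2^i$ if and only if $v$ is reachable from $S$ by kept edges. Indeed, the inequality holds on $S$ and is preserved along kept edges. Conversely, on a path from $c$ to $v$ of width at least $f(v)+2^i$, every vertex $u$ has $f(u)\ge f(v)$. The successor of the last vertex with $f(u)>f(v)$ lies in $S$, and all later edges are kept.

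Thus $\calO(\log m)$ reachability computations give all values $p(c,v)$. The reversed graph gives all values $p(v,c)$, and a comparison decides whether $c$ wins. The total error probability is $\calO(m^{-3}\log m)$. This proves Theorem~\ref{thm:schulze}.

\section{Conclusion and Directions for Future Work}
\label{sect:conclusion}

The parallel time of ranked pairs is nearly linear in the number of candidates, and a polynomial improvement would carry over to all RAM computations with logarithmic word length. In our Pregel model, a nearly linear lower bound holds unconditionally, and the Schulze method needs polynomially fewer supersteps.

Several questions remain. Algorithm~\ref{alg:main} settles an exponent but is not practical, and we do not know whether nearly linear time is possible with one processor per pair of candidates. The randomised bounds in Theorem~\ref{thm:pregel} differ by a factor of $\log m$. Finally, we have no lower bound that matches Theorem~\ref{thm:schulze}, and our Schulze algorithm stores far more per vertex than that of~\cite{clp}. It would be useful to know how many supersteps the Schulze method needs when each vertex may keep only $\calO(1)$ words.

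\begin{thebibliography}{99}
\small

\bibitem{aeh} A.~Arora, D.~Eppstein, and R.~L. Huynh. Fast Schulze voting using quickselect. arXiv:2411.18790, 2024.

\bibitem{blikstad} J.~Blikstad, J.~van~den Brand, Y.~Efron, S.~Mukhopadhyay, and D.~Nanongkai. Nearly optimal communication and query complexity of bipartite matching. In \emph{Proc.\ FOCS}, 2022.

\bibitem{bcp} A.~Borodin, S.~Cook, and N.~Pippenger. Parallel computation for well-endowed rings and space-bounded probabilistic machines. \emph{Information and Control}, 58, 1983.

\bibitem{brill} M.~Brill and F.~Fischer. The price of neutrality for the ranked pairs method. In \emph{Proc.\ AAAI}, 2012.

\bibitem{condon} A.~Condon. A theory of strict P-completeness. \emph{Computational Complexity}, 4, 1994.

\bibitem{cs} V.~Conitzer and T.~Sandholm. Communication complexity of common voting rules. In \emph{Proc.\ EC}, 2005.

\bibitem{clp} T.~Csar, M.~Lackner, and R.~Pichler. Computing the Schulze method for large-scale preference data sets. In \emph{Proc.\ IJCAI}, 2018. Updated version: arXiv:2505.12976, 2025.

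\bibitem{dsst} J.~R. Driscoll, N.~Sarnak, D.~D. Sleator, and R.~E. Tarjan. Making data structures persistent. \emph{Journal of Computer and System Sciences}, 38, 1989.

\bibitem{em} P.~Erd\H{o}s and L.~Moser. On the representation of directed graphs as unions of orderings. \emph{Publ.\ Math.\ Inst.\ Hungar.\ Acad.\ Sci.}, 9, 1964.

\bibitem{fhw} S.~Frischknecht, S.~Holzer, and R.~Wattenhofer. Networks cannot compute their diameter in sublinear time. In \emph{Proc.\ SODA}, 2012.

\bibitem{grs} S.~A. Goldman, R.~L. Rivest, and R.~E. Schapire. Learning binary relations and total orders. \emph{SIAM Journal on Computing}, 22, 1993.

\bibitem{greenlaw} R.~Greenlaw. The parallel complexity of approximation algorithms for the maximum acyclic subgraph problem. \emph{Mathematical Systems Theory}, 25, 1992.

\bibitem{ks} B.~Kalyanasundaram and G.~Schnitger. The probabilistic communication complexity of set intersection. \emph{SIAM Journal on Discrete Mathematics}, 5, 1992.

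\bibitem{mt} W.~Maass and G.~Tur\'an. How fast can a threshold gate learn? In \emph{Computational Learning Theory and Natural Learning Systems}, volume~1. MIT Press, 1994.

\bibitem{pregel} G.~Malewicz et al. Pregel: a system for large-scale graph processing. In \emph{Proc.\ SIGMOD}, 2010.

\bibitem{mcgarvey} D.~C. McGarvey. A theorem on the construction of voting paradoxes. \emph{Econometrica}, 21, 1953.

\bibitem{mprt} P.~Montealegre, S.~Perez-Salazar, I.~Rapaport, and I.~Todinca. Graph reconstruction in the congested clique. arXiv:1706.03107, 2017.

\bibitem{nanongkai} D.~Nanongkai. Distributed approximation algorithms for weighted shortest paths. In \emph{Proc.\ STOC}, 2014.

\bibitem{reinhardt} K.~Reinhardt. Strict sequential P-completeness. In \emph{Proc.\ STACS}, 1997.

\bibitem{schulze} M.~Schulze. A new monotonic, clone-independent, reversal symmetric, and Condorcet-consistent single-winner election method. \emph{Social Choice and Welfare}, 36, 2011.

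\bibitem{svx} K.~Sornat, V.~Vassilevska Williams, and Y.~Xu. Fine-grained complexity and algorithms for the Schulze voting method. In \emph{Proc.\ EC}, 2021.

\bibitem{tideman} T.~N. Tideman. Independence of clones as a criterion for voting rules. \emph{Social Choice and Welfare}, 4, 1987.

\bibitem{uy} J.~D. Ullman and M.~Yannakakis. High-probability parallel transitive-closure algorithms. \emph{SIAM Journal on Computing}, 20, 1991.

\bibitem{vaidya} P.~M. Vaidya. A new algorithm for minimizing convex functions over convex sets. \emph{Mathematical Programming}, 73, 1996.

\bibitem{zt} T.~M. Zavist and T.~N. Tideman. Complete independence of clones in the ranked pairs rule. \emph{Social Choice and Welfare}, 6, 1989.

\end{thebibliography}

\end{document}
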